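# Approximation Thresholds for Scheduling Deadline-Sensitive DAG Tasks with Slack on Large Clusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study tasks with hard deadlines on $C$ identical machines, where each task is a directed acyclic graph (DAG) of malleable subtasks. An instance has slack $\sigma$ if the critical path of every task takes at most a $1-\sigma$ fraction of its time window. Let $k$ be the largest number of machines that one task can use at once.

For tasks released together, any positive slack suffices for near-optimal scheduling on a large cluster. If $C/k\ge \varepsilon^{-O(1)}\log(2/\sigma)$, a deterministic algorithm obtains a $1-\varepsilon$ fraction of the optimal social welfare. Machine minimization can be solved within a factor $1+\varepsilon$ plus $k\,\varepsilon^{-O(1)}\log(2/\sigma)$ machines. With larger constants, it is enough to bound the average parallelism of a task instead of $k$.

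With release times, the best approximation factor for both problems on large clusters is $\Theta(\log(1/\sigma))$ as $\sigma\to0$, unless NP $\subseteq$ BPP. Without a slack assumption, no constant factor is possible for any fixed lower bound on $C/k$, unless P = NP. All running times are polynomial in the time horizon and the total demand.

**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]: Sequencing and scheduling

## 1. INTRODUCTION

### 1.1 Background and Motivation

Jain et al. [3] model a batch job in a cloud by a value, a demand, a deadline and a parallelism bound. Their guarantee is good under two assumptions: the cluster is much larger than any one job, and every deadline exceeds the minimal execution time by a large factor $s$, called the slackness.

Loiseau and Wu [1] show that the best ratio of a natural class of greedy algorithms in this model is $(s-1)/s$. They also give a boundary condition that characterizes the feasible task sets and solves machine minimization. They propose two further directions: tasks made of subtasks with precedence constraints, and release times.

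Precedence constraints matter because data-processing jobs run in dependent stages [4]. They also change the nature of the problem, since feasibility is NP-hard even for one task. The standard tool is list scheduling [8]. Applied in deadline order, it meets all deadlines if the demand due by each time $d$ is at most $\frac{s-1}{s}Cd$. The factor $(s-1)/s$ thus appears again, and it vanishes as deadlines become tight.

We ask how much of this loss is necessary on a large cluster. For tasks released together, it can be made arbitrarily small. With release times, a logarithmic loss is necessary and sufficient.

### 1.2 Our Results

Write $\sigma=(s-1)/s$. Let $k$ be the largest number of machines that a task can use in one slot. Let $\bar k\le k$ be the largest number that a task needs on average over its window, rounded up. As in [1], running times are polynomial in the horizon and the demands. No algorithm below violates a deadline.

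#### 1.2.1 Tasks released together

**Result (i): a smoothing technique.** If $\sigma>0$, every fractional schedule can be modified so that each task finishes a fixed fraction of its window early, up to rounding. The load grows by a factor of at most $1+\varepsilon$ (Theorem 2).

The time gained pays for the overloads that rounding creates. The difficulty is that a task's slack need not lie where it is needed. Work that already runs as early as possible cannot be advanced, while work that runs as late as possible must be. Shifting the two against each other can double the load.

We let each task choose the scale of its shift at random. The errors of different scales cancel like martingale differences, except in rare slots. The tasks with coarser shifts can afford to vacate those slots.

**Result (ii): near-optimal welfare and machine minimization.** Let $C_0=\min\{Kk,\bar K\bar k\}$, where $K=\varepsilon^{-O(1)}\log(2/\sigma)$ and $\bar K=(2/\sigma)^{\varepsilon^{-O(1)}}$. If $C\ge C_0$, we obtain a $1-\varepsilon$ fraction of the optimal welfare. If all tasks fit on $C^*$ machines, we schedule them on $\max\{\lceil(1+\varepsilon)C^*\rceil,C_0\}$ machines (Theorem 8). The numbers $K$ and $\bar K$ do not depend on the horizon or on the number, size or shape of the DAGs.

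**Result (iii): makespan.** Consider unit jobs with precedence constraints on any number of machines. If each connected component contains at most a $\delta(\varepsilon)$ fraction of the jobs, we find a schedule of length at most $\lceil(1+\varepsilon)\mathrm{OPT}\rceil$ (Corollary 9).

#### 1.2.2 Release times and lower bounds

**Result (iv): the threshold with release times.** On large clusters, both problems can be approximated within $O(\log(2/\sigma))$ (Theorem 10). Unless NP $\subseteq$ BPP, this is optimal up to a constant factor, even for chains and for any fixed lower bound on $C/k$. Without a slack assumption, neither problem has a constant approximation unless P = NP, even for tasks released together (Theorem 11).

The proofs of Result (iv) are in the appendix.

### 1.3 Related Work

For tasks without precedence constraints, the ratios $\frac{C-k}{C}\cdot\frac{s-1}{s}$, $\frac{s-1}{s}$ and $\frac{C-k}{C}$ are obtained in [3], [1] and [5], respectively.

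The closest work is by Bodík et al. [4]. They round a linear program to obtain a constant fraction of the optimal welfare for DAG tasks on a sufficiently large cluster. Their model allows more general speedup and value functions than ours. Their ratio, as quoted in [2], is below $1/e$. Theorem 11(a) shows that a constant guarantee that does not use slack needs $C/k$ to grow with the instance.

Balmin et al. [6] schedule malleable DAGs while exceeding deadlines by a factor of two. Agrawal et al. [7] give an $O(\varepsilon^{-6})$-competitive online algorithm when each window exceeds the task's list-scheduling bound by a factor $1+\varepsilon$. We know of no earlier ratio for DAG tasks that approaches 1 at a fixed slackness.

For makespan on general DAGs, Graham's factor 2 [8] is optimal. Svensson [9] proved this conditionally, and Jansen and Ohnesorge [10] obtain NP-hardness.

We borrow the following tools.

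- The decomposition of the time-indexed relaxation is classical; see [12].
- Random delays go back to Leighton, Maggs and Rao [13]. Independent choices followed by a global delay at each overload are also used in [10].
- Lemmas 5 and 12 are elementary versions of the Chang–Wilson–Wolff [14] and John–Nirenberg [15] inequalities.
- The clique gadget in our reductions follows Chekuri and Khanna [16].
- The pattern in Lemma 14 is in the spirit of synchronization strings [19].

## 2. PRELIMINARIES

### 2.1 Problem Description and Models

Time is divided into slots $1,\dots,T$. Task $j$ has a value $v_j\ge0$ and a window $\{r_j+1,\dots,d_j\}$ of length $\ell_j=d_j-r_j$. It consists of a DAG of subtasks. Subtask $u$ has an integer demand $D(u)$ and may use at most $k(u)$ machines in a slot. It may run only after the slots in which its predecessors finish. Preemption and migration are free.

*Welfare maximization* asks for the largest total value of tasks completed on $C$ machines. *Machine minimization* asks for the least number of machines on which all tasks can be completed.

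Split each subtask $u$ into unit *pieces* $(u,1),\dots,(u,D(u))$. Require $(u,i)\prec(u,i+k(u))$, and let all pieces of $u$ precede all pieces of its successors. This generates a partial order on the $D_j$ pieces of task $j$.

A *placement* of the task is a map $\pi$ from its pieces to slots after $r_j$ such that $p\prec p'$ implies $\pi(p)<\pi(p')$. Every placement respects the parallelism bounds. Conversely, every valid allocation gives a placement, by numbering the pieces of each subtask in order of execution.

Let $len_j$ be the number of pieces in a longest chain of task $j$. The instance has *slack* $\sigma\in(0,1)$ if $len_j\le(1-\sigma)\ell_j$ for all $j$. Let $k$ be the largest size of an antichain in any task, and let $\bar k=\max_j\lceil D_j/\ell_j\rceil$.

*Polynomial time* means polynomial in the input length, $T$ and $\sum_jD_j$. We may assume $C\le\sum_j D_j$.

Let $a(p)$ be $r_j$ plus the number of pieces in a longest chain ending at $p$. Then $a$ is a placement, and $a\le\pi$ for every placement $\pi$. Each of the following operations turns a placement into a placement.

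- **Advancing by $y$** replaces $\pi(p)$ by $\max\{a(p),\pi(p)-y\}$. Each piece moves earlier by at most $y$.
- **Thinning to $b$** splits each slot holding $x>b$ pieces into $\lceil x/b\rceil$ slots with at most $b$ pieces each, and shifts later slots accordingly. Each piece is delayed by at most $D_j/b$. Nothing changes if $b\ge k$.
- **Delaying by $U$** adds $U$ to every slot.
- **Skipping a set $Z$** replaces slot $t$ by the $t$-th positive integer outside $Z$. This map is injective and delays each piece by at most $|Z|$.

### 2.2 Connection with Linear Programming

A *fractional schedule* gives each task $j$ a random outcome. With probability $x_j$ the task receives a placement inside its window, and otherwise it is rejected. The *value* of the fractional schedule is $\sum_jv_jx_j$. It has *load at most $\mu$* if the expected number of pieces in every slot is at most $\mu$. It is *complete* if all $x_j=1$.

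Let $\mu^*$ be the least load of a complete fractional schedule. This is a lower bound on the number of machines needed.

**Lemma 1.** *In polynomial time we can compute a fractional schedule of maximum value among those of load at most $C$, and a complete one of load $\mu^*$. Both have supports of polynomial size.*

*Proof.* Use variables $z_{p,t}$ for the probability that piece $p$ is placed by slot $t$. They are nondecreasing in $t$, vanish for $t\le r_j$, and equal $x_j\le1$ for $t\ge d_j$. They also satisfy
$$z_{p',t}\le z_{p,t-1}\quad(p\prec p'),\qquad \sum_p(z_{p,t}-z_{p,t-1})\le\mu .$$
Conversely, take a solution of these linear constraints and draw $\theta$ uniformly from $(0,1]$. Reject $j$ if $\theta>x_j$, and otherwise set $\pi(p)=\min\{t:z_{p,t}\ge\theta\}$. This is a placement, and $\Pr[\pi(p)=t]=z_{p,t}-z_{p,t-1}$. There are at most $D_jT+1$ outcomes. □

### 2.3 Our Core Definition

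Until Section 4.4, all release times are zero.

**Definition 1.** *A fractional schedule is $(b,\gamma)$-safe if every placement that it may give to a task $j$*

1. *has at most $b$ pieces in each slot, and*
2. *uses only slots $t$ with $\gamma d_j<t\le d_j-\lfloor\gamma d_j\rfloor$.*

The first condition makes overloads rare under independent rounding. The margin before the deadline pays for them. The margin at the start limits the interaction between tasks with very different deadlines.

## 3. THE SMOOTHING TECHNIQUE

### 3.1 Notation

Fix a rational $\eta\in(0,1/40]$ and put
$$\beta=\tfrac1{600},\quad m_0=\Big\lceil\log_2\frac6{\sigma\eta}\Big\rceil,\quad M=\big\lceil m_0(1+1/\eta)^{600}\big\rceil,\quad \gamma=2^{-M},\quad b=\min\{k,\bar k/\gamma\}.$$
This section proves the following theorem.

**Theorem 2.** *Suppose that all release times are zero and the instance has slack $\sigma$. A fractional schedule of load at most $\mu$ can be transformed in polynomial time into a $(b,\gamma)$-safe one with the same probabilities $x_j$ and load at most $(1+12\eta)\mu$.*

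Define $\lambda_{m_0}<\dots<\lambda_M$ by $\lambda_{m+1}=(1+\beta/m)\lambda_m$ and $\lambda_M-\lambda_{m_0}=1$. The numbers
$$w_m=\lambda_{m+1}-\lambda_m=\beta\lambda_m/m\qquad(m_0\le m<M)$$
form a probability distribution.

**Lemma 3.** *The weights $w_m$ are decreasing, $\lambda_{m_0}\le\eta$, and $\sum_{l=m}^{M-1}w_l^2\le3\beta^2\lambda_m^2/m$.*

*Proof.* We have $w_{m+1}/w_m=(m+\beta)/(m+1)<1$. Since $1+\beta/m\ge(1+1/m)^\beta$,
$$1+1/\lambda_{m_0}=\lambda_M/\lambda_{m_0}\ge(M/m_0)^\beta\ge1+1/\eta .$$
The last claim follows by summing
$$\frac{\lambda_l^2}{l}-\frac{\lambda_{l+1}^2}{l+1}=\frac{\lambda_l^2}{l^2}\cdot\frac{(1-2\beta)l-\beta^2}{l+1}\ge\frac{w_l^2}{3\beta^2}.\qquad\square$$

The transformation is Algorithm 1. It uses sets of slots $Z_i$, which Section 3.3 defines from steps 1–4 alone. Let $h_j=\lfloor\log_2d_j\rfloor$.

> **Algorithm 1: Smooth($j$)**
>
> 1. Draw the outcome of $j$ from the given fractional schedule. Stop if $j$ is rejected. Otherwise let $\pi$ be its placement.
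> 2. Independently draw $m$ with probability $w_m$. Set the *level* $i=h_j-m$ and $y=2^i$. If $i<0$, return $\pi$.
> 3. Advance $\pi$ by $6y$ and thin it to $b$. Call the result $\pi_i$.
> 4. Delay by $U=y+U_1+U_2$, where $U_1,U_2$ are independent and uniform in $\{0,\dots,y-1\}$.
> 5. Skip $Z_i$ and return the result.

Every level that task $j$ can draw satisfies
$$\gamma d_j<y\le\sigma d_j/6. \tag{1}$$
If $b\ne k$, then $D_j/b\le\gamma d_j<y$. So in all cases thinning delays a piece by less than $y$, and
$$-6y\le\pi_i(p)-\pi(p)<y. \tag{2}$$

### 3.2 Features of a Single Level

For $i\ge0$ and an integer $\tau$, define
$$F_i(\tau)=\frac1\mu\sum_p\Pr[\pi_i(p)+U=\tau],\qquad G_i(\tau)=\frac1\mu\sum_p\Pr[\pi(p)+U=\tau],\qquad g_i=F_i-G_i .$$
The sums run over the pieces of all tasks that can draw level $i$. The probabilities are taken with the level fixed to $i$, and a rejected task contributes nothing. For $i<0$ put $g_i=0$.

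The function $G_i$ is an average of normalized original loads, so $0\le G_i\le1$. Hence $0\le F_i\le1+g_i$.

**Lemma 4.** *For $i\ge0$ and $y=2^i$:*

1. *$F_i\le9$;*
2. *$|F_i(\tau+1)-F_i(\tau)|\le10/y$ and $|g_i(\tau+1)-g_i(\tau)|\le20/y$;*
3. *$|\sum_{\tau\in I}g_i(\tau)|\le20y$ for every interval $I$.*

*Proof.* The distribution of $U$ is supported in $[y,3y)$. Its point probabilities are at most $1/y$, and consecutive ones differ by at most $1/y^2$.

By (2), a piece can contribute to $F_i(\tau)$ only if $\pi(p)\in(\tau-4y,\tau+5y]$. The expected number of such pieces is at most $9y\mu$, which gives the first claim.

In expectation, at most $10y\mu$ pieces can contribute at $\tau$ or $\tau+1$. So $F_i$ changes by at most $10/y$ between these slots. The same holds for $G_i$, which gives the second claim.

For the third, fix $U$ and an integer $\theta$. The difference $\mathbf 1[\pi_i(p)+U\le\theta]-\mathbf 1[\pi(p)+U\le\theta]$ is positive only if $\pi(p)+U\in(\theta,\theta+6y]$. It is negative only if $\pi(p)+U\in(\theta-y,\theta]$. Thus every prefix sum of $g_i$ lies in $[-y,6y]$. □

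### 3.3 Bound on the Overloaded Slots

Lemma 4 says that $g_i$ oscillates only at scales near $2^i$. This forces different levels to cancel. Let $J_h=\{2^h,\dots,2^{h+1}-1\}$.

**Lemma 5.** *Let $S=\sum_{i=0}^hc_ig_i$ with $c_i\ge0$. Suppose that $V\ge90(\sum_ic_i^2)^{1/2}$ and $\lambda\ge2V>0$. For $\tau$ uniform in $J_h$,*
$$\Pr[S(\tau)>\lambda]\le\exp(-\lambda^2/(8V^2)).$$

*Proof.* For $0\le l\le h$, let $E_lf(\tau)$ be the average of $f$ over the aligned block of $2^l$ integers that contains $\tau$. Put $E_{h+1}f=0$ and $\Delta_l=E_l-E_{l+1}$.

If $l\ge i$, Lemma 4(3) gives $|\Delta_lg_i|\le30\cdot2^{i-l}$. If $l<i$, then $\Delta_lg_i$ is half the difference of the averages over two adjacent blocks of length $2^l$. Lemma 4(2) then gives $|\Delta_lg_i|\le10\cdot2^{l-i}$. Hence
$$|\Delta_lS|\le a_l:=30\sum_ic_i2^{-|l-i|}.$$
Since $\sum_{t\in\mathbb Z}2^{-|t|}=3$, the Cauchy–Schwarz inequality gives $\sum_la_l^2\le90^2\sum_ic_i^2\le V^2$.

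On $J_h$ we have $S=\sum_{l=0}^h\Delta_lS$. The term $l=h$ is a constant of size at most $V\le\lambda/2$. The other terms, in decreasing order of $l$, are martingale differences. By Azuma's inequality, their sum exceeds $\lambda/2$ with probability at most $\exp(-(\lambda/2)^2/(2V^2))$. □

For $\tau\in J_h$ and $m_0\le m<M$, let
$$S_m(\tau)=\sum_{l=m}^{M-1}w_l\,g_{h-l}(\tau),$$
and **put $\tau$ into $Z_{h-m}$ exactly when $S_m(\tau)>\lambda_m$.** The sets $Z_i$ have no other elements. For $i<0$ they are empty, since the relevant sums vanish.

Thus a level vacates a slot when it and the finer levels together have too much excess there.

**Lemma 6.** $|Z_i|\le\eta2^i$.

*Proof.* By Lemma 3, we may apply Lemma 5 to $S_m$ with $\lambda=\lambda_m$ and
$$V^2=90^2\cdot3\beta^2\lambda_m^2/m=0.0675\,\lambda_m^2/m .$$
The fraction of $J_h$ on which $S_m>\lambda_m$ is then at most $e^{-m/0.54}\le4^{-m}$. Therefore
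$$|Z_i|\le\sum_{m\ge m_0}2^{i+m}4^{-m}=2^{i+1-m_0}\le\eta2^i.\qquad\square$$

### 3.4 Proof of Theorem 2

*Safety.* Suppose first that $i\ge0$. By (1), $len_j\le d_j-6y$, so the advanced placement ends by $d_j-6y$. Thinning, delaying and skipping add at most $y$, $3y$ and $y$, respectively. Since $U\ge y$, all pieces end up in $(y,d_j-y]$, with at most $b$ in each slot. As $y>\gamma d_j$, Definition 1 holds.

If $i<0$, then $\gamma d_j<1$, so the second condition of Definition 1 is automatic. The first holds because either $b=k$ or $D_j\le b\gamma d_j<b$.

*Load.* Fix $\tau\in J_h$. Only tasks with $d_j\ge\tau$, and hence $h_j\ge h$, can use $\tau$. Levels $i>h$ cannot use it, because their pieces lie after slot $2^i>\tau$.

Write $i=h-m$ with $m\ge0$. Since the weights decrease, a task with $h_j\ge h$ draws level $i$ with probability at most $w_{\max\{m,m_0\}}$. It never draws this level if $m\ge M$.

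If $\tau\in Z_i$, level $i$ contributes nothing at $\tau$. Otherwise, for $i\ge0$, the pieces at $\tau$ come from a single slot $\tau'$ before step 5, and $|\tau-\tau'|\le\eta2^i$ by Lemma 6. By Lemma 4,
$$F_i(\tau')\le\min\{9,\ 1+g_i(\tau)+10\eta\}.$$
So level $h-m$ contributes at most
$$\mu\,w_{\max\{m,m_0\}}\,\min\{9,\ 1+g_{h-m}(\tau)+10\eta\}. \tag{3}$$
This bound is nonnegative. It also holds for negative levels, whose pieces do not move.

The indices $m<m_0$ contribute at most $9m_0w_{m_0}\mu=9\beta\lambda_{m_0}\mu\le\eta\mu$.

Among the indices $m_0\le m<M$, let $m^*$ be the least one with $\tau\notin Z_{h-m^*}$. If there is none, these indices contribute nothing. Otherwise $S_{m^*}(\tau)\le\lambda_{m^*}$, and by (3) they contribute at most $\mu$ times
$$\sum_{m=m^*}^{M-1}w_m\big(1+g_{h-m}(\tau)+10\eta\big)\le(\lambda_M-\lambda_{m^*})+\lambda_{m^*}+10\eta\le1+11\eta .$$
The total load is therefore at most $(1+12\eta)\mu$.

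Each original placement produces $O(T)$ new ones, and all probabilities are rational numbers of polynomial length. So the new distributions can be listed in polynomial time. □

## 4. APPLICATIONS

### 4.1 Rounding a Safe Schedule

Let $K=\lceil2\eta^{-2}\ln(2/(\eta\gamma^2))\rceil$.

**Proposition 7.** *Let $C\ge Kb$, and take a $(b,\gamma)$-safe fractional schedule of load at most $(1-2\eta)C$. In deterministic polynomial time we can find a schedule on $C$ machines of value at least $(1-\eta)\sum_jv_jx_j$. If the fractional schedule is complete, we can schedule all tasks.*

*Proof.* Let the tasks draw their outcomes independently. Let $X_t$ be the number of pieces in slot $t$, and put $\Phi_t=(1+\eta/b)^{X_t-C}$.

For $0\le x\le b$, convexity gives $(1+\eta/b)^x\le1+(\eta+\eta^2)x/b$. Also $(1+\eta/b)^b\ge1+\eta\ge e^{\eta-\eta^2/2}$. Thus
$$\mathbb E\Phi_t\le\exp\Big(\frac Cb\big[(\eta+\eta^2)(1-2\eta)-\eta+\tfrac{\eta^2}2\big]\Big)\le e^{-\eta^2C/(2b)}\le\varphi:=\eta\gamma^2/2 .$$

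Split each overloaded slot $t$ into $\lceil X_t/C\rceil$ slots, and shift everything after it. This preserves precedence and restores the capacity bound.

If slot $t$ creates $\nu\ge1$ extra slots, then $X_t>\nu C$. Since $(1+\eta/b)^C\ge2$, we get $\Phi_t\ge2^{\nu-1}\ge\nu$. The number of extra slots is an integer, so by safety an accepted task $j$ is on time whenever
$$\sum_{t\le d_j}\Phi_t\le\gamma d_j. \tag{4}$$

*Value.* Discard the late tasks. The remaining value is at least
$$Y=\sum_jv_j\,\mathbf 1[j\text{ accepted}]\Big(1-\frac1{\gamma d_j}\sum_{t\le d_j}\Phi_t\Big).$$
Given any outcome of $j$, the expectation of $\Phi_t$ is at most $(1+\eta/b)^b\varphi\le2\varphi$. Hence $\mathbb EY\ge(1-\eta)\sum_jv_jx_j$. Conditional expectations of $Y$ are short sums of products over tasks. So we can fix the outcomes one by one without decreasing the expectation.

*Complete schedules.* Fix the placements in nondecreasing order of deadline. Each time, choose one that does not increase the conditional expectation of $\sum_t\Phi_t$.

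Consider task $j$ and put $d=d_j/\gamma$. Tasks with deadline at most $d$ affect only the terms $t\le d$. Once these tasks are fixed, the conditional expectation of $\sum_{t\le d}\Phi_t$ is therefore at most $\varphi d$.

By safety, the remaining tasks use only slots after $\gamma d=d_j$. So the terms $t\le d_j$ are already final, and their sum is at most $\varphi d_j/\gamma\le\gamma d_j$. Thus (4) holds for every task. □

### 4.2 Welfare Maximization and Machine Minimization

**Theorem 8.** *Let $0<\varepsilon\le1/2$. Suppose that all release times are zero and the instance has slack $\sigma$. There are integers $K=\varepsilon^{-O(1)}\log(2/\sigma)$ and $\bar K=(2/\sigma)^{\varepsilon^{-O(1)}}$ such that, with $C_0=\min\{Kk,\bar K\bar k\}$, the following can be computed in deterministic polynomial time:*

*(a) if $C\ge C_0$, a schedule on $C$ machines with at least $1-\varepsilon$ times the optimal welfare;*

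*(b) a schedule of all tasks on $\max\{\lceil(1+\varepsilon)\mu^*\rceil,C_0\}$ machines.*

*Proof.* We may assume that $\varepsilon$ is rational. Take $\eta=\varepsilon/20$, take $K=O(M/\eta^2)$ as above, and let $\bar K=K/\gamma$. Then $C_0=Kb$.

For (a), apply Theorem 2 to the optimal fractional schedule from Lemma 1. Multiply all placement probabilities by $(1-2\eta)/(1+12\eta)\ge1-14\eta$, and apply Proposition 7. The value is at least $1-15\eta$ times the fractional optimum.

For (b), apply Theorem 2 to a complete fractional schedule of load $\mu^*$. Proposition 7 applies because $(1+12\eta)/(1-2\eta)\le1+\varepsilon$. □

Part (b) gives an approximate boundary condition for DAG tasks. On $C\ge C_0$ machines, $\mu^*\le C$ is necessary for feasibility and $(1+\varepsilon)\mu^*\le C$ is sufficient.

### 4.3 A Makespan Problem

**Corollary 9.** *For every $\varepsilon\in(0,1/2]$ there is a $\delta>0$ with the following property. Suppose that every weakly connected component of a DAG of $N$ unit jobs has at most $\delta N$ jobs. For any number $C$ of machines, a schedule of length at most $\lceil(1+\varepsilon)\mathrm{OPT}\rceil$ can be found in polynomial time.*

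*Proof.* Try all values of $\mathrm{OPT}\le N$. Treat each component as a task with deadline $\lceil(1+\varepsilon)\mathrm{OPT}\rceil$. This instance has slack $\varepsilon/(1+\varepsilon)$. Take the corresponding $\bar K$, and let $\delta=\varepsilon/(2\bar K)$. Since $N\le C\cdot\mathrm{OPT}$, we have $\bar k\le\delta C+1$.

In an optimal schedule, move slot $t$ to $\lceil(1+\varepsilon)(t-\theta)\rceil$, with $\theta$ uniform in $[0,1)$. This gives a complete fractional schedule of load at most $C/(1+\varepsilon)$. If $C\ge2\bar K$, then $\bar K\bar k\le C$, and Theorem 8(b) uses at most $C$ machines.

If $C<2\bar K$, every chain has at most $\delta C\cdot\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$ jobs. List scheduling finishes within $N/C$ plus the length of a longest chain [8], which suffices. □

### 4.4 Release Times

**Theorem 10.** *Consider an instance with arbitrary release times and slack $\sigma$. Put $\Lambda=\lceil784\ln(936/\sigma)\rceil$ and $b=\min\{k,\lceil12\bar k/\sigma\rceil\}$. In polynomial time:*

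*(a) if $C\ge\Lambda b$, a randomized algorithm obtains in expectation at least $1/(2\Lambda)$ of the optimal welfare;*

*(b) a deterministic algorithm schedules all tasks on $\lceil\Lambda\max\{\mu^*,b\}\rceil$ machines.*

**Theorem 11.** *Fix an integer $R\ge1$. The following hold for instances in which every task is a chain of subtasks, $C\ge Rk$, and all numbers are polynomially bounded.*

*(a) Fix $\rho\ge1$ and $\xi>0$. For $n$ tasks with a common window and no slack assumption, it is NP-hard to distinguish the following cases:*

- *all tasks fit on $C$ machines;*
- *at most $n^\xi$ tasks fit on $\rho C$ machines.*

*(b) Fix $\sigma\le300^{-2}$ and let $L=\lfloor\log_{300}(1/\sigma)\rfloor-1$. For tasks with release times and slack $\sigma$, it is NP-hard under randomized reductions to distinguish the following cases:*

- *all tasks fit on $C$ machines;*
- *for every $\rho\in[1,L]$, at most a $(400\rho+1)/L$ fraction of the total value fits on $\rho C$ machines.*

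Part (b) gives hardness factors $\Omega(\log(1/\sigma))$ for both objectives, matching Theorem 10.

### 4.5 Discussion

Theorem 11 shows that Theorem 8 needs both the slack and the common release time. Theorem 8(a) also needs some bound on task size.

Indeed, it is NP-hard to decide whether a DAG of unit jobs, with no chain longer than three, fits into three slots [11]. Add $Ct$ independent unit jobs that follow all the others, and set the deadline to $t+3$. The result is a single task with slackness at least $(t+3)/4$ whose feasibility is NP-hard to decide.

## 5. CONCLUDING REMARKS

For DAG tasks released together with a fixed slack, the loss $(s-1)/s$ disappears as the cluster grows. The required ratio $C/k$ depends only logarithmically on $1/\sigma$. With release times, a logarithmic loss remains for every fixed lower bound on $C/k$, unless NP $\subseteq$ BPP.

Our constants, including the exponent of $1/\varepsilon$, are large and have not been optimized. We leave open whether $\bar K$ can be made polynomial in $1/\varepsilon$ and $1/\sigma$. We also leave open whether the running time can be made polynomial when demands and deadlines are written in binary.

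## A. RELEASE TIMES

We prove Theorem 10. Take a fractional schedule of load at most $\mu$, where $\mu,b\le C/\Lambda$. Let $f_j(t)$ be the expected number of pieces of task $j$ in slot $t$.

### A.1 The Allocation Algorithm

The *class* of task $j$ is $i_j=\lceil\log_2\ell_j\rceil$. Put $y_j=2^{i_j-\lceil\log_2(6/\sigma)\rceil}$ and $\bar y_j=\max\{1,y_j\}$. Then
$$\sigma\ell_j/12<y_j<\sigma\ell_j/3,$$
and either $b=k$ or $D_j/b<y_j$. We process the tasks in nondecreasing order of class.

> **Algorithm 2: Allocate($j$)**
>
> 1. Let $Z$ be the set of slots in the window of $j$ that already hold more than $C-b$ pieces. If $|Z|\ge y_j$, the task *fails* and is not scheduled.
> 2. Draw the outcome of $j$. Stop if it is rejected. If $y_j<1$, use the drawn placement unchanged.
> 3. Otherwise advance it by $3y_j$, thin it to $b$, delay it by a uniform $U\in\{0,\dots,y_j-1\}$, and skip $Z$.

The result stays in the window, avoids $Z$, and has at most $b$ pieces per slot. So capacity is never exceeded.

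Each piece moves by at most $3\bar y_j$. For a fixed drawn placement, its final slot is an injective function of $U$. Hence, whatever happened earlier, the expected number of pieces that $j$ adds to a slot $\tau$ of its window is at most
$$e_j(\tau)=\frac1{\bar y_j}\sum_{|t-\tau|\le3\bar y_j}f_j(t).$$
Put $e_j=0$ outside the window. Let $H$ be the sum of $e_{j'}$ over the tasks $j'$ processed so far.

**Lemma 12.** *When $j$ is processed, at most $6\ell_je^{-\Lambda/784}$ slots of its window have $H>C/8$.*

*Proof.* For an aligned dyadic block $Q$, let $7Q$ be its union with the three blocks of the same length on each side. Put
$$\alpha_Q=\frac1{|Q|}\sum_{j':\,\bar y_{j'}=|Q|}\ \sum_{t\in7Q}f_{j'}(t),\qquad H_Q=\sum_{Q'\subseteq Q}\alpha_{Q'}\mathbf 1_{Q'} .$$
If $|Q|=\bar y_j$, then $H\le H_Q$ on $Q$.

A slot lies in $7Q'$ for seven blocks $Q'$ of each length, and $Q'\subseteq Q$ implies $7Q'\subseteq7Q$. So for every block $Q$,
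$$\sum_{Q'\subseteq Q}\alpha_{Q'}|Q'|\le49\mu|Q|.$$
Applying this $\nu$ times gives
$$\sum_{\tau\in Q}H_Q(\tau)^\nu\le\nu!\sum_{Q\supseteq Q_1\supseteq\dots\supseteq Q_\nu}\alpha_{Q_1}\cdots\alpha_{Q_\nu}|Q_\nu|\le\nu!\,(49\mu)^\nu|Q| .$$
Thus $\sum_{\tau\in Q}e^{H_Q(\tau)/(98\mu)}\le2|Q|$. The window is covered by blocks of length $\bar y_j$ with total length at most $3\ell_j$. Markov's inequality finishes the proof. □

### A.2 Proof of Theorem 10

Let $X_\tau$ be the current number of pieces in slot $\tau$. For every integer $\tau$, define
$$\Phi_\tau=(1+1/b)^{X_\tau}\Big/\prod_{j'\text{ processed}}\big(1+2e_{j'}(\tau)/b\big).$$
Initially $\Phi_\tau=1$. Since $(1+1/b)^x\le1+2x/b$ on $[0,b]$, processing a task does not increase $\Phi_\tau$ in expectation. It leaves $\Phi_\tau$ unchanged outside the task's window.

A slot of $Z$ with $H\le C/8$ has $\Phi_\tau\ge2^{C/(2b)}e^{-C/(4b)}\ge e^{\Lambda/11}$. Let $\Psi_j$ be the sum of $\Phi_\tau$ over the window of $j$ just before $j$ is processed. Lemma 12 gives
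$$|Z|\le(6\ell_j+\Psi_j)e^{-\Lambda/784}\le(6\ell_j+\Psi_j)\,\sigma/936. \tag{5}$$

(a) Scale the optimal fractional schedule of load at most $C$ by $1/\Lambda$. Since $\mathbb E\Psi_j\le\ell_j$, inequality (5) gives $\mathbb E|Z|\le y_j/2$. So $j$ fails with probability at most $1/2$, independently of its own draw. This proves (a).

(b) Use a complete fractional schedule of load $\mu^*$. Every window of class $i$ lies within a block of one of two partitions into intervals of length $2^{i+1}$, offset from each other by $2^i$. Process each class in two rounds, one for each partition. For each task, choose the placement and $U$ so that the sum of $\Phi_\tau$ over its window does not increase.

During a round, the sum of $\Phi_\tau$ over any block of that round's partition does not increase. Start from the window of $j$ and go backward through the rounds. In each round, enlarge the current interval to a union of that round's blocks. The total enlargement is at most $\sum_{i\le i_j}8\cdot2^i<32\ell_j$.

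Since initially $\Phi_\tau=1$, we get $\Psi_j\le33\ell_j$. By (5), $|Z|\le\sigma\ell_j/24<y_j$, so no task fails. □

## B. LOWER BOUNDS

We use the following result [17, 18]. For every $\zeta>0$, it is NP-hard to distinguish $n$-vertex graphs with chromatic number at most $n^\zeta$ (the *yes* case) from those with independence number at most $n^\zeta$ (the *no* case). Put $q=\lfloor n^\zeta\rfloor$, and assume that $n$ is large.

Every task below is a chain of subtasks, and every subtask has parallelism bound equal to its demand. The *lag* of task $j$ at its $p$-th subtask is the completion slot of that subtask minus $r_j+p$. The lag is zero at $p=0$ and never decreases.

### B.1 A Gadget That Forces Delay

Fix positive integers $u$, $A$ and a constant $\nu\ge2$. A *cell* of a task is a block of $u$ consecutive subtasks. A *time cell* is a block of $u$ slots, counted from the release time.

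The gadget has one task for each vertex, all released together. A *round* consists of $q$ cells for each $\nu$-clique of the graph, followed by one extra cell. In the first cell belonging to a clique, the subtasks of its members have demand $A$. All other demands are 1. The gadget consists of $nq+1$ rounds. Let $S$ be its number of cells, which is polynomial in $n$.

**Lemma 13.** *In the yes case, all tasks can finish the gadget within $S+q$ time cells on $A+n$ machines. In the no case, on fewer than $\nu A/2$ machines, at most $(q+1)^\nu$ tasks finish it with lag below $(q+1)u$.*

*Proof.* In the yes case, run each task of color $c\in\{0,\dots,q-1\}$ with constant lag $cu$. Then at most one subtask of demand $A$ runs in any slot.

In the no case, consider the tasks that finish with lag below $(q+1)u$. For each of them, $\lfloor\mathrm{lag}/u\rfloor$ changes at most $q$ times. So there is a round during which it changes for none of them. Group these tasks by its value in that round.

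If a group contained a $\nu$-clique, its members would perform $\nu Au$ units of work within two time cells. This exceeds the capacity. So a group has no $\nu$-clique, and it has no independent set of size $q+1$. By Ramsey's theorem, its size is below $\binom{q+\nu-1}{\nu-1}\le(q+1)^{\nu-1}$. There are at most $q+1$ groups. □

**Proof of Theorem 11(a).** Take $u=1$, $A=n$, $C=2Rn$, $\nu>4\rho R$ and $\zeta=\xi/(2\nu)$. The tasks consist of the gadget alone and have deadline $S+q$. Every completed task has lag at most $q$. The claim follows from Lemma 13, since $(q+1)^\nu\le n^\xi$ for large $n$. □

### B.2 A Pattern That Penalizes Delay

Let $N=S+q$ and $\Delta=\lceil3\sigma N\rceil$. For large $n$ we have $\Delta\le4\sigma N\le N/20000$.

**Lemma 14.** *With probability $1-o(1)$, a uniformly random $\psi\in\{0,1\}^N$ has the following property. For every nondecreasing $e:\{1,\dots,N\}\to\{1,\dots,\Delta\}$, at least $N/100$ indices $p\le N-\Delta-1$ satisfy*
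$$\psi_p=\psi_{p+1}=1,\qquad\psi_{p+1+e(p)}=0 .$$

*Proof.* Fix $e$. The map $p\mapsto p+1+e(p)$ is injective, so each triple $\{p,\,p+1,\,p+1+e(p)\}$ meets at most six others. We can therefore choose at least $N/8$ disjoint triples.

Each chosen triple succeeds independently with probability $1/8$. By the Chernoff bound, fewer than $N/100$ succeed with probability at most $\exp(-N/1000)$. There are at most $\binom{N+\Delta}{\Delta}\le\exp(N/1800)$ choices of $e$. □

Fix such a $\psi$, and let $z$ be its number of zeros. The lemma implies $z\ge N/100$.

### B.3 Proof of Theorem 11(b)

Take $A=Ln$, $W=LR$, $C=2Wn$, $\nu>4LR$ and $\zeta=1/(4\nu)$. Then $\nu A/2>LC$. For large $n$ we also have $(q+1)^\nu\le\sqrt n$ and $\max\{A,W\}\le C/R$.

*Construction.* We define nested windows of depths $1,\dots,L+1$, with a single window of depth 1. A window of depth $L+1$ is one slot, called a *core slot*.

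A window of depth $i\le L$ consists of $2N+\Delta$ time cells. Their length $u$ is that of a window of depth $i+1$. The time cells $N+p$ with $\psi_p=0$ are its subwindows of depth $i+1$. Thus it contains $z^{L+1-i}$ core slots, and
$$u\le(3N)^{L-i}\le(300z)^{L-i}.$$

Each window of depth $i\le L$ is the time window of $n$ tasks, each of value $z^{L+1-i}$. These tasks consist of the gadget followed by $N$ *pattern cells*. The subtasks of pattern cell $p$ have demand $W$ if $\psi_p=1$, and demand 1 otherwise.

The window exceeds the critical path by $(q+\Delta)u\ge\sigma(2N+\Delta)u$, so the instance has slack $\sigma$. Its total value is $Lnz^L$, and its size is polynomial in $n$.

*Yes case.* Run each gadget as in Lemma 13, and run pattern cell $p$ in time cell $N+p$. Consider the tasks whose windows contain a given slot. All but the deepest of them use one machine each. So the load is at most $\max\{A,Wn\}+Ln\le C$.

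*No case.* Consider a schedule on $\rho C\le LC$ machines. Call a completed task *slow* if it leaves the gadget with lag at least $(q+1)u$. By Lemma 13, the other completed tasks have total value at most $L\sqrt n\,z^L\le nz^L$.

Take a slow task of depth $i$. Let $t_p$ be the time at which it finishes pattern cell $p$, measured from its release. Let $t_0$ be the time at which it finishes the gadget. Put
$$e(p)=\lfloor t_p/u\rfloor-N-p .$$
Throughout the pattern, the lag lies between $(q+1)u$ and $(q+\Delta)u$. Hence $e$ is nondecreasing with values in $\{1,\dots,\Delta\}$.

Since $t_{p-1}\le t_p-u$ and $t_{p+1}\ge t_p+u$, time cell $N+p+1+e(p)$ lies inside $(t_{p-1},t_{p+1}]$. By Lemma 14, there are therefore at least $N/100$ subwindows throughout which the task's current subtask has demand $W$. Here a subtask is *current* from the slot after its predecessor's completion until its own completion.

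A subtask that is current for one slot uses its full demand in that slot. A subtask that is current for $x\ge2$ slots raises the lag by $x-1\ge x/2$. Subtasks of the second kind thus account for at most $2\Delta u$ slots during the pattern. Since $\sigma\le300^{-(L+1)}$,
$$2\Delta u\le8\sigma N\,300^{L-1}z^{L-i}\le Nz^{L-i}/200 .$$
So the number of core slots in which the task uses $W$ machines is at least
$$\frac{Nz^{L-i}}{100}-\frac{Nz^{L-i}}{200}\ge\frac{z^{L+1-i}}{200},$$
which is its value divided by 200.

The core slots have total capacity $\rho Cz^L$. The slow tasks therefore have total value at most $200\rho Cz^L/W=400\rho nz^L$. The schedule obtains at most a $(400\rho+1)/L$ fraction of the total value. □
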